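# Depth-Two Threshold Circuits Realize Every Labeling of Any N Boolean Points with O(N/log² N) Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many hidden gates a depth-two threshold circuit with real weights needs in order to realize every ±1 function on a given set of $N$ points. By counting, a set of rank $r$ requires $\Omega(N/(r\log N))$ gates. We prove three upper bounds of this form.

1. For every set of $N$ boolean points, in any dimension, $O(N/\log^2N)$ gates suffice. This is the best possible bound in terms of $N$.
2. For $N\ge S^{40\log S}$ boolean points in dimension $S$, $O(N/(k\log N))$ gates suffice if every subset of density at least $S^{-4\log S}$ has rank at least $k$. This is optimal whenever $k$ is a constant fraction of the rank.
3. The same bound holds for real points if $k\le N^{1/40}$ and every set of at most $k+1$ points spans enough volume.

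The proofs decompose an arbitrary function into a sparse remainder and random functions whose individual distributions do not depend on it. The random functions are then assembled from thin slabs.

## 1 Introduction

A threshold gate outputs the sign of an affine combination of its inputs. A depth-two circuit applies one layer of such gates, the hidden gates, to input functions $f_1,\dots,f_S$ and combines the results in an output gate. How many hidden gates are needed to compute every function that the inputs determine?

Roychowdhury, Orlitsky, Siu and Kailath [16] studied threshold gates over *arbitrary* boolean input functions of $n$ variables. They showed that one gate computes at most $(2^n+1)^S$ functions, whatever the input functions are, and they used this to count the functions computed by circuits. In general, a weight carries at most about $\log N$ bits on a domain of $N$ points (see also [7, 13]). To match this count, a circuit must fit $\log N$ arbitrary labels per weight.

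The standard constructions fall short of this. Baum [5] fits about one label per weight, using $\lceil N/S\rceil$ hidden gates, and he needs the points to be in general position. Boolean points seldom are. For arbitrary points the usual bound is $N-1$ gates [11].

The logarithmic factor has been gained on sets designed for the purpose [17]. It has also recently been gained on the full cube: every subset of $\{0,1\}^n$ is a union of $O(2^n/n^2)$ hyperplane sections [2], improving the bound $O(2^n/n)$ of [1]. The count of computable functions is known to be tight in many architectures [3], but this does not show that any prescribed function is computable. The memorization results of [15, 18] use more layers.

In this paper we gain the logarithmic factor on sets that are given to us, for every labeling, with one hidden layer. In particular, any boolean input functions that distinguish the $2^n$ assignments allow every function to be computed with $O(2^n/n^2)$ hidden gates. If there are at most $2^{\sqrt{n/40}}$ input functions, and $k$ of them remain linearly independent on every large set of assignments, then $O(2^n/(kn))$ gates suffice.

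Our starting point is another idea from [16]. Its authors showed that every function is a threshold function of $O(n)$ functions that are almost uncorrelated with it, and they asked whether such *threshold decompositions* can be made efficient. We use a randomized decomposition of this kind to reduce worst-case labels to random ones.

## 2 Definitions and Background

Let $X$ be the set of distinct rows of the input matrix $[f_1\cdots f_S]$, recoded so that $X\subseteq\{0,1\}^S$. We also consider arbitrary finite sets $X\subset\mathbb R^S$. Put $N=|X|$, and regard functions on $X$ as vectors in $\mathbb R^X$. The *rank* of a set is the largest number of affinely independent points in it. We write $\log$ for $\log_2$ and $1_A$ for the indicator of $A$. Implied constants are absolute unless we say otherwise.

**Definition 1.** A *halfspace vector* is the restriction to $X$ of $1[g\ge0]$, where $g$ is affine. The *cost* of $v\in\mathbb R^X$ is the least number of halfspace vectors whose span contains $v$. Let $H(X)$ be the least $h$ such that every $f\in\{-1,1\}^X$ equals $\operatorname{sgn}(v)$ for some $v$ of cost at most $h$.

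Up to one gate, which supplies the output threshold, $H(X)$ is the number of hidden gates needed for the hardest function. Cost is subadditive and is unchanged by nonzero scaling.

A set of rank $r$ has at most $(N+1)^r$ halfspace vectors, and the span of $h$ vectors meets at most $(N+1)^h$ open orthants [7]. This gives the counting bound
$$H(X)\ \ge\ \frac{N}{(r+1)\log(N+1)}.\tag{1}$$

We use four elementary facts.

**(F1)** *If $L$ is an affine subspace and $g$ is affine, the indicator of $\{x\in X\cap L: a\le g(x)\le b\}$ has cost at most 2.* Choose an affine $\ell$ that vanishes on $L$ and nowhere on $X\setminus L$. For large $K$, the indicator equals $1[K\ell+g\ge a]-1[K\ell+g>b]$. In particular, a vector with $m$ nonzero entries has cost at most $2m$.

**(F2)** *If every vector that is $\pm1$ on $Y$ and $0$ on $X\setminus Y$ has cost at most $c$, then $H(X)\le c+H(X\setminus Y)$.* Take a combination of halfspaces with the right signs on $X\setminus Y$, and add a large multiple of $f1_Y$.

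**(F3)** *A set of rank $r$ is projected injectively onto some $r-1$ coordinates.* If the set is boolean, it therefore has at most $2^{r-1}$ points.

**(F4)** *Let $g$ be a standard Gaussian vector, and let $v_1,\dots,v_i$ span a parallelepiped of $i$-dimensional volume $\nu>0$. Then $\Pr[\,|g\cdot v_l|\le\delta\text{ for all }l\,]\le\delta^i/\nu$.* The joint density of the $g\cdot v_l$ is at most $(2\pi)^{-i/2}/\nu$.

We also use two published theorems.

**Marton's inequality [12].** Let $Q$ be a product distribution on $M$ coordinates and $P$ any distribution on the same space. Then $P$ and $Q$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{M\,\mathrm{KL}(P\|Q)/2}$. Here KL is relative entropy in natural units.

**Hansen's theorem [10].** If a finite set spans a real affine space of dimension $d\ge2$, then it spans a hyperplane on which all of its points but one lie in an affine subspace of dimension $d-2$.

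**Definition 2.** The *robust rank* of $X\subseteq\{0,1\}^S$ is the least rank of a subset with at least $N\cdot S^{-4\log S}$ points.

## 3 Summary of Results

Our main theorem is a converse to (1), with the rank replaced by the robust rank.

**Rank Theorem.** *Let $S\ge2$, and let $X\subseteq\{0,1\}^S$ have $N\ge S^{40\log S}$ points and robust rank $k$. Then*
$$H(X)=O\!\left(\frac{N}{k\log N}\right).$$

Small subsets of $X$ may have any linear dependencies, and the input functions need not be orthogonal. By (F3), the robust rank in the theorem is at least $0.9\log N$. Together with Hansen's theorem, this yields a bound with no hypothesis on the dimension.

**Corollary 1.** *Every set $X$ of $N\ge2$ boolean points, in any dimension, has $H(X)=O(N/\log^2N)$.*

By (1), every set of $N$ points in $\{0,1\}^{\lceil\log N\rceil}$ requires this many gates. Thus the worst-case depth-two complexity of a partially defined boolean function with $N$ specified values is $\Theta(N/\log^2N)$. The case $X=\{0,1\}^n$ of the corollary also follows from [2].

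The Rank Theorem determines $H(X)$ up to a constant whenever the robust rank is comparable to the rank. Here are two examples.

**Corollary 2.** *(a) Let $S^{40\log S}\le N\le2^S$. A uniformly random $N$-point subset of $\{0,1\}^S$ has $H(X)=\Theta(N/(S\log N))$ with probability tending to 1 as $S\to\infty$.*

*(b) Fix $d$, and let the input functions be all products of at most $d$ out of $n$ boolean variables. Then $H(X)=\Theta_d(2^n/n^{d+1})$.*

For real points, rank alone is not enough. Label $N$ points of the curve $(u,u^2,\dots,u^S)$ alternately. A hyperplane separates at most $S$ consecutive pairs, so $(N-1)/S$ gates are needed, although the points are in general position. A mild quantitative condition removes this obstacle.

**Volume Theorem.** *Let $X\subset\mathbb R^S$ have $N\ge2$ points and diameter $\Delta$, and let $1\le k\le N^{1/40}$. Suppose that for all $i\le k$ and all distinct $x_0,\dots,x_i\in X$, the vectors $x_l-x_0$ span a parallelepiped of $i$-dimensional volume at least $(\Delta/\sqrt N)^i$. Then every $f\in\{-1,1\}^X$ has cost $O(N/(k\log N))$.*

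**Corollary 3.** *Let $100\le S\le N^{1/40}$ and $N^{-1/3}\le\sigma\le1$. Take any $N$ points in the unit ball of $\mathbb R^S$, and add independent Gaussian noise of standard deviation $\sigma$ to every coordinate. With probability tending to 1 as $N\to\infty$, the resulting set has $H(X)=\Theta(N/(S\log N))$.*

In this range, Baum's bound improves by a factor of $\log N$ after a small perturbation of any configuration. The labels may be chosen after the perturbation.

## 4 Proofs

Section 4.1 reduces an arbitrary function to vectors with independent Poisson entries. Section 4.2 shows that adding a well-spread random set to such a vector gives, up to a few entries, a Poisson vector of larger mean. Sections 4.3 and 4.4 construct large well-spread sets of bounded cost.

### 4.1 A threshold decomposition

Fix $V\subseteq X$ with $|V|=M$. Vectors on $V$ are extended to $X$ by zero. For $p\in[0,\infty)^V$, a *Poisson vector of mean $p$* has independent Poisson entries with means $p_x$. Define
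$$\Psi(p)=\sup\ \mathbb E\,\operatorname{cost}(\Pi-\Pi'),$$
where the supremum is over all couplings of two Poisson vectors $\Pi,\Pi'$ of mean $p$. Then $\Psi(0)=0$, and for $q\ge0$,
$$\Psi(p)\le\Psi(p+q)\le\Psi(p)+4\sum_xq_x.\tag{2}$$
For the first inequality, add the same independent Poisson vector of mean $q$ to $\Pi$ and $\Pi'$. For the second, split each of the two vectors into Poisson vectors of means $p$ and $q$, and apply (F1) to the latter.

**Construction 1.** Let $f$ be $\pm1$ on $Y\subseteq V$ and zero elsewhere. Take independent uniform numbers $U_x\in[0,1]$, and put $e_j(x)=1[U_x\le2^{-j}]$. With products taken entrywise, let $\varphi_j=f\cdot(e_{j-1}-2e_j)$. For every $J\ge1$, telescoping gives
$$f=\sum_{j=1}^J2^{j-1}\varphi_j+2^Jfe_J.$$

On $Y$ the entries of $\varphi_j$ are independent, and each takes the values $1$ and $-1$ with probability $2^{-j}$ apiece. So the distribution of $\varphi_j$ does not depend on the labels, and its expected correlation with $f$ is zero.

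**Lemma 1.** *For every such $f$,*
$$\operatorname{cost}(f)\le2\sum_{j=1}^J\Psi(2^{-j}1_Y)+2^{1-J}|Y|.$$

*Proof.* Toss a fair coin for each entry to split $\varphi_j$ into two vectors. In either part, the entries on $Y$ are independent and equal $1$ and $-1$ with probability $q=2^{-j-1}$ apiece.

A Poisson variable of mean $2^{-j}$ takes each of the values 0 and 1 with probability at least $q$. Two such variables can therefore be coupled to equal $(1,0)$ and $(0,1)$ with probability $q$ apiece, and to agree otherwise. Hence $\mathbb E\operatorname{cost}(\varphi_j)\le2\Psi(2^{-j}1_Y)$.

By (F1), $\mathbb E\operatorname{cost}(fe_J)\le2^{1-J}|Y|$. Subadditivity completes the proof. ∎

### 4.2 Absorbing a random set

The next lemma compares a planted distribution with a product distribution through a second moment, in the spirit of the proof of the spread lemma in [14].

**Lemma 2.** *Let $p\in(0,\infty)^V$. Let $D\subseteq V$ be a random set with $\operatorname{cost}(1_D)\le4$ always. Put $\tau_x=\Pr[x\in D]$, and let $D'$ be an independent copy of $D$. Suppose that*
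$$\sum_{x\in D}\frac{\tau_x}{p_x}\le M^{-1/2}\quad\text{always},\tag{3}$$
$$\mathbb E\Big[1[|D\cap D'|\ge2]\prod_{x\in D\cap D'}\Big(1+\frac1{p_x}\Big)\Big]\le\frac1M.\tag{4}$$
*Then $\Psi(p+h\tau)\le\Psi(p)+14h$ for every integer $h\ge1$.*

*Proof.* The hypotheses persist when $p$ increases, so it suffices to take $h=1$. Let $P$ be the law of $\Pi_0+1_D$, where $\Pi_0$ is a Poisson vector of mean $p$ independent of $D$. Let $Q$ be the Poisson law of mean $p+\tau$. Put
$$z_x=\frac{p_x}{p_x+\tau_x},\qquad \alpha=\sum_x\frac{\tau_x^2}{p_x}.$$

Relative to a Poisson variable $n$ of mean $p_x$, the shift by one has density $n/p_x$, and the Poisson law of mean $p_x+\tau_x$ has density $e^{-\tau_x}z_x^{-n}$. For $i=0,1,2$, the expectation $\mathbb E[(n/p_x)^ie^{\tau_x}z_x^n]$ equals $\exp(\tau_x^2/(p_x+\tau_x))$ times $1$, $z_x$ and $z_x^2+z_x/p_x$ respectively. Therefore
$$\sum_v\frac{P(v)^2}{Q(v)}\le e^\alpha\ \mathbb E\Big[\prod_{x\in D\triangle D'}z_x\prod_{x\in D\cap D'}\Big(z_x^2+\frac{z_x}{p_x}\Big)\Big].$$

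Write $Z(D)=\prod_{x\in D}z_x$. The bracket is bounded in three cases.

- If $D\cap D'$ is empty, it equals $Z(D)Z(D')$.
- If $D\cap D'=\{x\}$, it is at most $Z(D)Z(D')+1/p_x$.
- Otherwise it is at most the product in (4).

Its expectation is thus at most $(\mathbb EZ)^2+\alpha+1/M$.

Let $b$ be the sum in (3), so that $\mathbb Eb=\alpha\le M^{-1/2}$. Since $Z(D)\le1/(1+b)\le1-b+b^2$,
$$(\mathbb EZ)^2\le(1-\alpha+1/M)^2\le1-2\alpha+3/M.$$
It follows that $\sum P^2/Q\le e^\alpha(1-\alpha+4/M)\le e^{4/M}$. Jensen's inequality gives $\mathrm{KL}(P\|Q)\le4/M$.

By Marton's inequality, a Poisson vector of mean $p+\tau$ can be written, on a larger probability space, as $\Pi_0+1_D+e$, where $e$ has at most $\sqrt2$ nonzero entries on average. The expected cost of $1_D+e$ is at most 7.

Given a coupling of two Poisson vectors of mean $p+\tau$, decompose each of them in this way. The two vectors $\Pi_0$ form a coupling at mean $p$. Hence $\Psi(p+\tau)\le\Psi(p)+14$. ∎

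### 4.3 Proof of the Rank Theorem

Since $S^{40\log S}\le N\le2^S$, we have $S\ge40$. Also $2\le k\le S+1$. We prove the following claim.

> Every $X'\subseteq X$ with $|X'|\ge N/S^2$ has a nonempty subset $Y$ such that every vector that is $\pm1$ on $Y$ and $0$ on $X'\setminus Y$ has cost $O(|Y|/(k\log N))$, relative to $X'$.

Applying (F2) repeatedly then leaves fewer than $N/S^2$ points. By (F1) these cost at most $2N/S^2=O(N/(k\log N))$, and the theorem follows.

**Step 1: a section without clusters.** We find an affine section $V$ of $X'$, a boolean point $a$ and an integer $1\le d\le S$ with the following properties, where $M=|V|$:

- every point of $V$ is within Hamming distance $d$ of $a$;
- for every $x\in V$, at most $M/S^2$ points of $V$ are within Hamming distance $d/2$ of $x$.

Start with $V=X'$, $d=S$ and any $a$. If the second property fails at $x$, some Hamming sphere about $x$, of radius $d'\le d/2$, contains at least $|V|/S^3$ points of $V$. Replace $V$ by these points, $a$ by $x$, and $d$ by $d'$. Hamming distance from $x$ is an affine function on the cube, so $V$ remains an affine section.

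After $\lfloor\log S\rfloor+1$ rounds we would have $d=0$ and yet $|V|\ge NS^{-3\log S-5}>1$, which is impossible. So the process stops within $\log S$ rounds, with $d\ge1$ and
$$M/S^2\ge NS^{-3\log S-4}\ge NS^{-4\log S},\qquad M\ge N^{0.9}\ge S^{100}.\tag{5}$$

Put $\tilde x=((x-a)/\sqrt d,\,1)\in\mathbb R^{S+1}$ for $x\in V$. Then $1\le\|\tilde x\|^2\le2$, and the rank of $A\subseteq V$ is the dimension of the span of $\{\tilde x:x\in A\}$.

**Step 2: a change of coordinates.** We find unit vectors $\hat x\in\mathbb R^k$, obtained by normalizing the images of the $\tilde x$ under one linear map, whose correlations $C_{xy}=\hat x\cdot\hat y$ satisfy
$$\sum_{y\in V}C_{xy}^2=M/k\quad\text{for all }x\in V.\tag{6}$$
This is the isotropic position of Barthe [4] and Forster [9]. We include the short proof.

By (5), every subset of $V$ with more than $M/(2k)$ points has rank at least $k$. Apply a generic linear map into $\mathbb R^k$, and normalize the images to unit vectors $v_x$. Each hyperplane through the origin contains $v_x$ for at most $M/(2k)$ points $x$. By compactness there is $c\in(0,1]$ such that, for every unit vector $u$, all but at most $M/(2k)$ points have $|u\cdot v_x|\ge c$.

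Let $T$ have determinant 1, so that its least singular value is at least $\|T\|^{1-k}$. Taking $u$ to be its top right singular vector gives
$$\sum_x\ln\|Tv_x\|\ge\tfrac M2\ln\|T\|+M\ln c.$$
The left side therefore attains a minimum over matrices of determinant 1. At a minimizer put $\hat x=Tv_x/\|Tv_x\|$. Differentiating along $e^{\varepsilon A}T$ shows that $\sum_x\hat x^{\mathsf T}A\hat x=0$ for every traceless $A$. Hence $\sum_x\hat x\hat x^{\mathsf T}=(M/k)I$, which gives (6).

**Step 3: trimmed slabs.** Put $\lambda=0.1\log M$. Since $M\le2^S$, we have $k\lambda\le(S+1)\lambda\le S^2$.

**Construction 2.** Fix $0<\delta\le S^2/M$ and weights $\omega_x\in[1,\lambda/2]$ for $x\in V$. Write $\omega(A)=\sum_{x\in A}\omega_x$. For a standard Gaussian vector $g$, let
$$W=\{x\in V:|g\cdot\tilde x|\le\delta\}.$$
Let $F$ be a subset of $W$, possibly empty, that maximizes $\omega(F)-\lambda\operatorname{rank}(F)$. Set $D=W\setminus F$ and $\tau_x=\Pr[x\in D]$.

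**Lemma 3.** *The set $D$ has the following properties.*

*(a) Always $\operatorname{cost}(1_D)\le4$ and $|D|\le S^2$. Moreover $\tau_x\le\delta$ for all $x$.*

*(b) For an independent copy $D'$, $\ \mathbb E\big[1[|D\cap D'|\ge2]\,2^{\omega(D\cap D')}\big]\le1/M$.*

*(c) At most $\dfrac{24\,\delta M}{k\lambda}\sum_x\omega_x^2$ points of $V$ have $\tau_x<\delta/4$.*

*Proof.* The variance of $g\cdot\tilde x$ lies in $[1,2]$, and $\delta$ is small. So $\delta/2\le\Pr[x\in W]\le\delta$.

Compare $F$ with the empty set, and with $F\cup A$ for $A\subseteq D$. Maximality gives
$$\omega(F)\ge\lambda\operatorname{rank}(F),\qquad \omega(A)\le\lambda\operatorname{rank}(A)\ \text{ for all }A\subseteq D.\tag{7}$$

(a) By maximality, $F$ contains every point of $W$ in its affine hull. Thus $1_W$ and $1_F$ each cost at most 2, by (F1). By (7), $|D|\le\lambda(S+1)\le S^2$.

(b) Let $A$ consist of $i$ affinely independent points of $V$. The vectors $(x-a,1)$, $x\in A$, are independent integer vectors, so their Gram determinant is at least 1. The vectors $\tilde x$ therefore span volume at least $S^{-i/2}$. By (F4), $\Pr[A\subseteq W]\le(\delta\sqrt S)^i$.

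Fix $D'$. If $D\cap D'$ has rank $i$, then $W$ contains one of the at most $S^{2i}$ independent $i$-subsets of $D'$. In that case $\omega(D\cap D')\le\lambda i$, by (7). Two distinct points have rank 2. The expectation is therefore at most
$$\sum_{i\ge2}\big(2^\lambda S^2\delta\sqrt S\big)^i\le\sum_{i\ge2}M^{-0.85i}\le1/M.$$

(c) We use the trace bound for rank, as in [8]. The matrix $G=\sum_{x\in F}\omega_x\hat x\hat x^{\mathsf T}$ has trace $\omega(F)$ and rank at most $\omega(F)/\lambda$. Since $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\operatorname{tr}(G^2)$,
$$\lambda\,\omega(F)\le\sum_{x,y\in F}\omega_x\omega_yC_{xy}^2.$$
The diagonal terms sum to at most $\lambda\omega(F)/2$. Using $|F|\le\omega(F)$, $F\subseteq W$ and $2\omega_x\omega_y\le\omega_x^2+\omega_y^2$, we get
$$\frac\lambda2\,\mathbb E|F|\le\sum_x\omega_x^2\sum_{y\ne x}C_{xy}^2\Pr[x,y\in W].$$

The vectors $\tilde x,\tilde y$ span area at least $\|x-y\|/\sqrt d$. By (F4), $\Pr[x,y\in W]\le2\delta^2$ when the Hamming distance between $x$ and $y$ exceeds $d/2$. By Step 1 there are at most $M/S^2$ other points $y$, and for these the probability is at most $\delta^2\sqrt S$. By (6), the inner sum is at most
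$$\delta^2\big(2M/k+MS^{-3/2}\big)\le3\delta^2M/k.$$
Hence $\mathbb E|F|\le6\delta^2M\sum_x\omega_x^2/(k\lambda)$. Every point with $\tau_x<\delta/4$ has $\Pr[x\in F]>\delta/4$, and (c) follows. ∎

**Step 4: raising the means.** Let $J=\lceil4\log S\rceil$ and $p^{(J)}=2^{-J}1_V$. For $j=J,J-1,\dots,2$ we construct a vector $p^{(j-1)}\ge p^{(j)}$ and a set $B_j\subseteq V$ such that
$$|B_j|\le M/j^4,\qquad p^{(j-1)}_x\ge2^{1-j}\ \text{ for }x\in V\setminus B_j.\tag{8}$$

Given $p^{(j)}$, let $i(x)$ be the least integer $i\ge j$ with $p_x^{(j)}\ge2^{-i}$, and put $\omega_x=i(x)+1$. Then $1+1/p^{(j)}_x\le2^{\omega_x}$, and $\omega_x\le J+1\le\lambda/2$ by (5). If $i(x)=i>j$, then $x\in B_i$, by (8) at the earlier stage $i$. Therefore
$$\sum_x\omega_x^2\le(j+1)^2M+\sum_{i\ge3}(i+1)^2M/i^4\le3j^2M.$$

Apply Construction 2 with these weights and with
$$\delta_j=\frac{k\lambda}{72j^6M}.$$
Let $B_j=\{x:\tau_x<\delta_j/4\}$, $h_j=\lceil2^{3-j}/\delta_j\rceil$ and $p^{(j-1)}=p^{(j)}+h_j\tau$. Lemma 3(c) gives (8).

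Lemma 2 applies with $p=p^{(j)}$. Condition (4) follows from Lemma 3(b). The sum in (3) is at most $S^2\delta_j2^J\le2S^8/M\le M^{-1/2}$. Thus $\Psi(p^{(j-1)})\le\Psi(p^{(j)})+14h_j$. Together with (2), this gives
$$\sum_{j=1}^J\Psi(p^{(j)})\le4JM2^{-J}+14\sum_{j=2}^Jjh_j=O\!\left(\frac M{k\lambda}\right).$$
Here we used $k\lambda\le S^2$, $M\ge S^{100}$ and the convergence of $\sum j^72^{-j}$.

Finally let $Y=V\setminus\bigcup_jB_j$. By (8), $|Y|\ge0.9M$, and $p^{(j)}\ge2^{-j}1_Y$ for $1\le j\le J$. By Lemma 1 and the monotonicity of $\Psi$, every $\pm1$ vector on $Y$ has cost $O(M/(k\lambda))$. Since $\lambda\ge0.09\log N$, this proves the claim and the theorem. ∎

### 4.4 Proof of the Volume Theorem

By (F1) we may assume that $N$ is large. Scale so that $\Delta=1$, and take $V=Y=X$. Put $t=\lfloor(k\log N)/40\rfloor\le N^{0.03}$ and $J=\lceil2\log t\rceil$. Fix $1\le j\le J$, and let $s=\lceil t/j\rceil$.

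Sort $X$ by $g\cdot x$ for a standard Gaussian vector $g$. Choose a uniformly random window of $s$ cyclically consecutive points. Let $D$ be this window if it does not wrap around and its values $g\cdot x$ lie in an interval of length $N^{-0.9}$. Otherwise let $D$ be empty. Then $\operatorname{cost}(1_D)\le2$ and $\tau_x\le s/N$.

The expected range of the values $g\cdot x$ is at most $3\sqrt{\ln N}$. The lengths of the windows that do not wrap sum to at most $s$ times this range. By Markov's inequality,
$$\Pr[D=\emptyset]\le s/N+3s\sqrt{\ln N}\,N^{-0.1}\le1/s.$$
Hence $\sum_x(s/N-\tau_x)\le1$.

Take distinct points $x_0,\dots,x_i$ with $1\le i\le k$. For every $g$, the window contains $x_0$ with probability $s/N$. By (F4), applied to the vectors $x_l-x_0$, all $i+1$ points lie in $D$ with probability at most $(s/N)N^{-0.4i}$. A union bound over subsets of $D'$ gives
$$\Pr[|D\cap D'|\ge i+1]\le s^{i+2}N^{-1-0.4i}\le N^{-1-0.3i}.$$

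Let $\kappa=2^{j+1}\le4t^2\le N^{0.07}$. Then $\kappa^s\le4^t\kappa\le N^{0.12k}$. For any constant mean $p\ge2^{-j}$, the left side of (4) is at most
$$\sum_{i=1}^{k-1}\kappa^{i+1}N^{-1-0.3i}+\kappa^sN^{-1-0.3k}\le1/N.$$
The sum in (3) is at most $2^js^2/N\le N^{-1/2}$.

Lemma 2 and (2) now give $\Psi((p+s/N)1_X)\le\Psi(p1_X)+18$. Iterating,
$$\Psi(2^{1-j}1_X)\le\Psi(2^{-j}1_X)+18\lceil j2^{-j}N/t\rceil.$$
Also $\Psi(2^{-J}1_X)\le4N/t^2$. Lemma 1 yields $\operatorname{cost}(f)=O(N/t)$. ∎

### 4.5 Proofs of the corollaries

*Corollary 1.* We first recall a known consequence of Hansen's theorem [6]. A finite real set of rank $r$ contains an affinely independent set $T$, with $|T|\ge r/2$, whose affine hull contains no other point of the set.

For $r\le2$, take a single point. Otherwise take Hansen's hyperplane. Its points consist of one point $u$ and an affine section of rank $r-2$. Apply induction to that section, and add $u$.

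Every subset of $T$ is an affine section of the set. So by (F1), every $\pm1$ vector on $T$ costs at most 4.

Now let $N$ be large. While the current set has rank greater than $\log^2N$, remove such a set $T$. By (F2), these removals cost at most $8N/\log^2N$ gates in all.

If fewer than $\sqrt N$ points remain, apply (F1). Otherwise, by (F3), the $N'\ge\sqrt N$ remaining points project injectively onto $S'\le\log^2N$ coordinates. The projected set satisfies the size hypothesis of the Rank Theorem, and by (F3) its robust rank is at least $0.9\log N'$. It therefore needs $O(N'/\log^2N')$ gates. ∎

*Corollary 2.* The lower bounds follow from (1).

(a) There are at most $2^{S^2}$ affine hulls of at most $S/2$ boolean points, and each contains at most $2^{S/2}$ boolean points. Put $u=\lceil NS^{-4\log S}\rceil\ge N^{0.9}$. A given hull contains $u$ points of $X$ with probability at most $(e\,2^{-S/2}N/u)^u\le2^{-u}$. So the robust rank exceeds $S/2$ with probability tending to 1, and the Rank Theorem applies.

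(b) Here $S=\Theta_d(n^d)$. By the Sauer–Shelah lemma, for large $n$ every set of $2^{n-O_d(\log^2n)}$ assignments takes all possible values on some $\lfloor n/3\rfloor$ variables. The products of at most $d$ of these variables are linearly independent on that set. Hence the robust rank is $\Omega_d(n^d)$. ∎

*Corollary 3.* Let $k=\lfloor S/100\rfloor$. A given perturbed point lies within $\sigma N^{-1/10}$ of the affine hull of $k$ given others with probability at most $N^{-(S-k)/10}$. There are at most $N^{k+1}$ such choices, so with probability tending to 1 this never happens. With probability tending to 1, the diameter is also at most $N^{1/15}$.

All these distances are then at least $\Delta/\sqrt N$. The volume of a parallelepiped is a product of successive distances, so the Volume Theorem applies. The lower bound follows from (1). ∎

## 5 Concluding Remarks

We have determined, up to a constant factor, the worst-case number of hidden threshold gates needed on $N$ boolean points. We have also shown that the counting bound is attained on each set of at least $S^{40\log S}$ points of $\{0,1\}^S$ whose robust rank is comparable to its rank. On a finite set a halfspace vector is a difference of two rectified linear units, so the upper bounds also hold for one hidden layer of those units.

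Three questions remain open here. First, the Rank Theorem and (1) leave a gap when the robust rank is much smaller than the rank. Second, we have not optimized the size hypotheses, and the two theorems do not cover $N$ proportional to $S$. Third, the proofs show that the circuits exist, with no bound on their weights, and they give no efficient procedure for finding them.
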